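# Near-Optimal Task Offloading with Long Firm Deadlines and No Arrival Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station holds unit tasks with firm deadlines, a common offloading cost and a common expiration penalty. Its local processor and its link to a remote server are each available at random, independently across slots. The known dynamic program for this system needs the arrival distribution and has exponentially many states in the largest deadline $N$. We show that future arrivals can be ignored when all deadlines are long.

Fix the costs and the two availability probabilities. Suppose that all deadlines lie between $D$ and $N$, and put $\eta=\min\{1,\sqrt{(\ln N)/D}\}$. On every arrival sequence fixed in advance, a rolling-horizon policy with a one-dimensional state costs at most $1+O(\eta\ln(2/\eta))$ times as much, in expectation, as the best policy that knows the whole sequence. With at most one arrival per slot, it uses $O(N)$ arithmetic operations per slot on average.

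For large $D$ and $N\ge D^{1+\delta}$, with $\delta>0$ fixed, every online policy has worst-case ratio $1+\Omega(\eta)$. Hence, as $D\to\infty$, a ratio tending to one is attainable exactly when $D/\ln N\to\infty$. For unrestricted deadlines, we determine the exact competitive ratio against a controller that also foresees both availability processes.

## I. Introduction

An edge server that cannot finish its tasks in time may pay to send some of them to a remote server. If the link is intermittent, it must decide before it knows which tasks will be late. Offloading early wastes free local capacity, while waiting risks expiration. This paper asks how much the server needs to know, and to compute, to make this decision almost optimally.

### A. Motivation and Related Works

Doan et al. [1], [2] formulate the problem as a dynamic program (DP) whose state lists the number of waiting tasks at each deadline. They describe structural properties of the optimal policy and reduce the computation to finitely many states. Two obstacles remain. Their reduced states are counted by the Catalan number $\binom{2N}{N}/(N+1)$, so the computation is still exponential. It also requires independent arrivals with a known distribution.

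Related questions arise for deferrable electric loads. Bitar and Xu [3] prove that earliest-deadline-first (EDF) allocation is optimal when paid supply is always available. Yu, Xu and Tong [4] study index policies under random prices. Jeon, Tong and Zhao [5] derive threshold policies under deterministic tariffs, and note that receding-horizon heuristics are widely used in this area without firm theoretical support.

General methods for multistage stochastic programs [6], [7] avoid enumerating states. They need a simulator of the future, and their efficient guarantees allow an additive error proportional to the horizon. Such an error can greatly exceed the optimal offloading cost, which may be exponentially small in the deadlines. The heavy-traffic analysis of Kruk et al. [8] describes EDF losses near critical load, without intermittent offloading.

Several ideas used here have precedents. Planning as if no further jobs will arrive is the Optimal Available rule of Yao, Demers and Shenker [9]. Goldberg et al. [10] show that a simple lost-sales inventory policy becomes optimal as the dimension of the DP grows. Spencer, Sudan and Xu [11] study the value of future information in admission control. Comparisons with a clairvoyant cost minimizer are studied for single selections in [12], [13].

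### B. Novelty and Main Contributions

We keep the service, connection and cost model of [1], but allow any arrival sequence that does not depend on the two availability processes. The asymptotic statements below hold for fixed costs and fixed availability probabilities in $(0,1)$.

- **Near-optimality.** If deadlines lie in $[D,N]$, a policy that ignores future arrivals is within a factor $1+O(\eta\ln(2/\eta))$ of the best policy that knows all of them (Theorem 1). The bound is uniform over loads, horizons and arrival patterns. For $N$ polynomial in $D$, the relative error is $O(D^{-1/2}\ln^{3/2}D)$.
- **A nearly matching lower bound.** For large $D$ and $N\ge D^{1+\delta}$, every online policy has relative error $\Omega(\eta)$ on some input (Theorem 2). As $D\to\infty$, knowledge of the arrivals therefore becomes worthless in the worst case exactly when $D/\ln N\to\infty$.
- **Unrestricted deadlines.** A single threshold attains the best possible ratio against a fully clairvoyant controller (Theorem 3). This ratio exceeds one however long the deadlines are, so Theorem 1 cannot follow from a hindsight bound.

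The main argument is a charging scheme. Ignoring future arrivals matters only when one period of congestion is followed by another before the queue empties, and it then costs only a few tasks. Service noise accumulates for about $D/2$ slots before the second period. Unless that period is extremely unlikely, it therefore loses $\Omega(1/\eta)$ tasks on average when it occurs. We charge the error to these unavoidable losses.

Section II gives the model and Section III the policy. Section IV collects the estimates, Section V states the theorems, and Section VI concludes. Appendices A, B and C prove the theorems, lemmas and propositions.

## II. System Model

Time is divided into slots $t=1,2,\dots$. An *input* $\sigma$ is a finite set of tasks. Task $j$ arrives in slot $a_j$, is *due* in slot $b_j\ge a_j$, and has *deadline* $d_j=b_j-a_j+1$. Any number of tasks may arrive together. In a *$(D,N)$-input*, all deadlines lie in $[D,N]$, except that tasks arriving in slot 1 may have any deadline up to $N$. We assume $2\le D\le N$.

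Each slot has four steps.

1. **Arrival.** Tasks with $a_j=t$ join the queue.
2. **Local service.** With probability $\mu\in(0,1)$, the slot is a *service slot* and one task may be served free of charge.
3. **Offloading.** With probability $p_u\in(0,1)$, an autonomous mobile agent (AMA) *visits*. Any tasks may then be offloaded at cost $C_o>0$ each.
4. **Expiration.** Remaining tasks with $b_j=t$ expire at cost $C_p>C_o$ each.

All service and visit indicators are independent and are observed when they occur. This is the cycle of events in [1], with the slot boundary placed before the arrival step. We measure costs in units of $C_o$ and write
$$K=C_p/C_o,\qquad q=1-\mu,\qquad \bar p=1-p_u,\qquad v=\mu q .$$

An *online* policy learns of a task when it arrives. The benchmark $\mathrm{OPT}(\sigma)$ is the least expected total cost of a policy that knows $\sigma$ from the start, but not the future service slots or visits.

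Order the tasks by due slot, with a fixed rule for ties. An *EDF policy* serves the first task in its queue whenever it can, and may offload in any way. The *reference system* is the EDF policy that never offloads. Let $Q^0_t$ be its queue just after step 2 of slot $t$, and let $\ell$ be its expected total number of expirations. The reference system is independent of the visits.

**Lemma 1.**

*(a) Run two EDF policies on the same realization, the second never offloading. If the first queue is contained in the second at some moment, it remains so.*

*(b) On every realization, no policy serves more tasks than the reference system. In particular, $\ell\le \mathrm{OPT}(\sigma)$.*

*(c) From any state, some optimal policy is EDF and offloads only initial segments of its queue.*

*Proof:* See Appendix B. Part (c) is the most-imminent-first property of [1], for a fixed input.

## III. Dynamic Programming Formulation

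Let $L=\lfloor D/2\rfloor$. For $k\ge0$, *block $k$* consists of slots $kL+1,\dots,(k+1)L$. In a $(D,N)$-input,
$$\text{every task due by the end of block }k+1\text{ has arrived by slot }kL+1. \tag{1}$$

The *rolling-horizon policy* RH is the EDF policy that acts as follows in block $k$.

**Step 1.** After the arrivals of slot $kL+1$, let $A_k$ be the set of queued tasks due by the end of block $k+1$. Compute an optimal policy for the problem in which these are the only tasks. Call it the *plan*.

**Step 2.** During block $k$, offload tasks of $A_k$ as the plan prescribes, and offload no other task.

By Lemma 1(c), the plan may be taken to hold a final segment of $A_k$ at all times. Its state is then a single integer $n$. Let $\bar n_t$ be the number of tasks of $A_k$ due after slot $t$. The optimal cost $\phi_t(n)$ from the start of slot $t$ satisfies $\phi_{(k+2)L+1}=0$ and
$$
\begin{aligned}
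w_t(n)&=K(n-\bar n_t)^+ +\phi_{t+1}(\min\{n,\bar n_t\}),\\
g_t(n)&=\bar p\,w_t(n)+p_u\min_{0\le i\le n}\{n-i+w_t(i)\},\\
\phi_t(n)&=\mu\, g_t((n-1)^+)+q\,g_t(n).
\end{aligned}\tag{2}
$$

**Proposition 1.** *The plan is computed with $O(L(|A_k|+1))$ arithmetic operations. If at most one task arrives per slot, RH uses $O(N)$ operations per slot, averaged over each block.*

*Proof:* See Appendix C.

We write $\mathrm{RH}(\sigma)$ for the expected total cost of RH.

## IV. Properties of the Reference System and the Cost Function

Throughout this section, fix a $(D,N)$-input and an integer $H$ with $1\le H\le L$. The parameter $H$ is used only in the analysis.

### A. Urgent Tasks and the Relaxed Cost

**Definition 1.** Task $j$ is *urgent* in slot $t$ if $b_j<t+H$. A slot $t\ge H$ is *dark* if there is no visit in slots $t-H+1,\dots,t$. The *relaxed cost* equals the true cost, except that an expiration in a dark slot costs $1$ instead of $K$.

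Let $\lambda_k$ be the number of expirations of the reference system in block $k$, so that $\ell=\sum_k\mathbb E\lambda_k$.

**Lemma 2.**

*(a) From any state, the expected relaxed cost is minimized by an EDF policy that offloads only urgent tasks.*

*(b) Consider an EDF policy whose queue is contained in the reference queue. On the tasks due in block $k$, its expected true cost exceeds its expected relaxed cost by at most $(K-1)\bar p^H\,\mathbb E\lambda_k$.*

*Proof:* See Appendix B.

### B. Size and Spacing of Congestion

Let $\mathcal Z_m$ be the event that, for some $t$, the queue $Q^0_t$ contains an urgent task due in block $m$. The next lemma shows that this event comes with many losses unless it is very unlikely.

**Lemma 3.** *Let $\Lambda\ge1$ and $r=\lfloor\frac1{12}\sqrt{vL/\Lambda}\rfloor$, and suppose $r\ge2H$. Let $m\ge2$, and let $\mathcal F$ be the history through block $m-2$. Then*
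$$\mathbb P(\mathcal Z_m\mid\mathcal F)\le e^{-\Lambda}+\frac4r\,\mathbb E[\lambda_{m-1}+\lambda_m\mid\mathcal F].$$

*Proof:* See Appendix B.

Call slot $t$ *steady* if $Q^0_t\neq\emptyset$ and the reference system has no expiration in slot $t$.

**Lemma 4.** *Given any history before slot $s$, the run of consecutive steady slots starting at $s$ has expected length at most $10N^2/v$.*

*Proof:* See Appendix B.

### C. The Error Made in One Block

**Definition 2.** Let $\mathcal T_k$ be the event that, in some slot $t$ of block $k$, RH offloads a task or $Q^0_t$ contains an urgent task. Let $\mathcal B_k$ be the event that all of the following hold:

1. $\mathcal T_k$ occurs.
2. $\mathcal Z_k$ or $\mathcal Z_{k+1}$ occurs.
3. For some $m\ge k+2$, the event $\mathcal Z_m$ occurs and $Q^0_t\ne\emptyset$ throughout blocks $k+2,\dots,m-2$.

A condition on an empty range of blocks is vacuous.

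**Lemma 5.** *We have $\mathrm{RH}(\sigma)\le2K\ell$ and $\sum_k\mathbb P(\mathcal T_k)\le4Kq^{-H}\ell$.*

*Proof:* See Appendix B.

Let $c_k$ be the relaxed cost of RH in block $k$. Let $V_k$ be the least expected relaxed cost from the start of block $k$ onward, given the history and the queue of RH, for a controller that knows $\sigma$.

**Proposition 2.** *For every $k\ge0$,*
$$\mathbb E[c_k+V_{k+1}-V_k]\le (K-1)\bar p^H\,\mathbb E[\lambda_k+\lambda_{k+1}]+2H\,\mathbb P(\mathcal B_k).$$

*Proof:* See Appendix C.

## V. Near-Optimal Offloading Policies

### A. Long Deadlines

Recall that $\eta=\min\{1,\sqrt{(\ln N)/D}\}$.

**Theorem 1.** *There is a constant $C=C(\mu,p_u,K)$ such that every $(D,N)$-input satisfies*
$$\mathrm{RH}(\sigma)\le\Big(1+C\eta\ln\frac2\eta\Big)\mathrm{OPT}(\sigma). \tag{3}$$
*More explicitly, for an integer $H\ge1$ put*
$$\Lambda=\ln\frac{KN^3}{v\,q^H},\qquad r=\Big\lfloor\frac1{12}\sqrt{\frac{vL}{\Lambda}}\Big\rfloor .$$
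*If $r\ge2H$, then*
$$\mathrm{RH}(\sigma)\le\Big(1+3(K-1)\bar p^H+\frac{34H}{r}\Big)\mathrm{OPT}(\sigma). \tag{4}$$

*Proof:* See Appendix A.

**Remark 1.** Let $\sigma$ be a random $(D,N)$-input, independent of the service slots and visits. Every policy costs at least $\mathbb E\,\mathrm{OPT}(\sigma)$, so (3) also compares RH with the optimal policy for that arrival law. The law may be correlated and nonstationary. In the model of [1], with no deadlines below $D$, the tasks left at the horizon contribute at most $NC_p$. The same factor therefore holds for the long-run average cost.

**Remark 2.** Tasks with deadlines below $D$ can be left to expire, adding at most $C_p$ each to the bound, because deleting tasks does not increase OPT. Theorem 1 gives no purely multiplicative guarantee when such tasks arrive, as they do in the experiments of [1]. The constants in (4) are not optimized, and the bound is informative only for large $D$.

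### B. The Value of Knowing the Arrivals

**Theorem 2.** *Fix $\mu,p_u,K$ and $\delta>0$. There are $c>0$ and $D_0$ with the following property. For all $D\ge D_0$ and $N\ge D^{1+\delta}$, there are two inputs, each with at most one arrival per slot and all deadlines in $[D,N]$, such that every randomized online policy has expected cost at least $(1+c\eta)\,\mathrm{OPT}(\sigma)>0$ on one of them.*

*Consequently, along any sequence of pairs $(D,N)$ with $D\to\infty$, the best worst-case ratio of an online policy to OPT tends to one if and only if $D/\ln N\to\infty$.*

*Proof:* See Appendix A.

### C. Unrestricted Deadlines

Let $\mathrm{CL}(\sigma)$ be the expected cost of an optimal *clairvoyant* controller, which knows $\sigma$ and all service slots and visits. Clearly $\mathrm{CL}(\sigma)\le\mathrm{OPT}(\sigma)$. For integers $x\ge0$, define
$$u(x)=K\bar p^{\,x}+p_u\sum_{y=0}^{x-1}\bar p^{\,x-1-y}q^{-y}.$$
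Let $x^*$ be the least $x\ge1$ with $u(x)\le q^{-x}$, and put $\rho=u(x^*)>1$.

**Theorem 3.** *Consider the EDF policy that, at each visit, offloads every task that is in its last $x^*$ slots. On every input, its expected cost is at most $\rho\,\mathrm{CL}(\sigma)$. No online policy achieves a smaller factor, even on the inputs consisting of one task with deadline at least $D$, for any given $D$.*

*Proof:* See Appendix A.

**Example 1.** For $\mu=p_u=0.7$ and $K=3$, as in Table I of [1], we get $x^*=1$ and $\rho=1.6$. Full foresight is thus worth a factor of $1.6$ in the worst case, however long the deadlines are. By Theorem 1, foresight of the arrivals alone is worth a factor tending to one when $D/\ln N\to\infty$.

## VI. Conclusion

When the shortest deadline is much larger than the logarithm of the longest, a one-dimensional DP with no arrival statistics is nearly as good as the optimal policy. This condition is necessary for online policies facing arbitrary inputs. The upper and lower bounds on the relative error differ by a factor $O(\ln(2/\eta))$ when $N\ge D^{1+\delta}$. Removing this factor, and finding the exact rate when $N$ is close to $D$, remain open.

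## VII. Appendix A: Proofs of Theorems

### A. Proof of Theorem 1

Suppose $r\ge2H$. Since $v\le1/4$ and $\Lambda\ge1$, we have $N\ge L\ge576r^2$. In particular $H\le L$.

The differences $V_{k+1}-V_k$ telescope, with $V_0\le\mathrm{OPT}(\sigma)$ and $V_k=0$ for large $k$. Summing Proposition 2 over $k$ and applying Lemma 2(b) to RH gives
$$\mathrm{RH}(\sigma)\le\mathrm{OPT}(\sigma)+3(K-1)\bar p^H\ell+2H\sum_k\mathbb P(\mathcal B_k). \tag{5}$$

For $m\ge k+2$, let $\mathcal G_{k,m}$ be the event that $\mathcal T_k$ occurs and all slots of blocks $k+2,\dots,m-2$ are steady. Put $\mathcal G_m=\bigcup_{k\le m-2}\mathcal G_{k,m}$. This event is determined by the history through block $m-2$.

When $\mathcal B_k$ occurs, charge $k$ to the least $m\ge k+2$ for which $\mathcal Z_m$ occurs. A reference expiration in block $i$ implies $\mathcal Z_i$. Hence $\mathcal G_{k,m}\cap\mathcal Z_m$ occurs for this $m$.

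Each $m$ is charged at most twice. Indeed, suppose $k<k'$ are both charged to $m$. Then $\mathcal Z_i$ occurs for some $i\in\{k',k'+1\}$, and $i<m$. The minimality of $m$ for $k$ forces $i\le k+1$, so $k'=k+1$.

By Lemma 3, it follows that
$$\sum_k\mathbb P(\mathcal B_k)\le2\sum_{m\ge2}\mathbb P(\mathcal G_m\cap\mathcal Z_m)\le\frac{16\ell}{r}+2e^{-\Lambda}\sum_k\sum_{m\ge k+2}\mathbb P(\mathcal G_{k,m}).$$
Lemma 4, applied at the start of block $k+2$, bounds the inner sum by
$$\Big(2+\frac{10N^2}{vL}\Big)\mathbb P(\mathcal T_k)\le\frac{11N^2}{v}\,\mathbb P(\mathcal T_k).$$
Lemma 5 and the choice of $\Lambda$ now give
$$\sum_k\mathbb P(\mathcal B_k)\le\frac{16\ell}r+\frac{88\ell}N\le\frac{17\ell}r .$$
Substituting in (5) and using $\ell\le\mathrm{OPT}(\sigma)$ proves (4).

For (3), take $H=\lceil p_u^{-1}\ln(2/\eta)\rceil$, so that $\bar p^H\le\eta$. Since $1/\eta\le\sqrt{2N}$, we have $H=O(\ln N)$ and $\Lambda=O(\ln N)$. If $\eta$ is below a suitable constant, then $r=\Omega(1/\eta)$ and $r\ge2H$, and (4) gives (3). Otherwise, (3) follows from $\mathrm{RH}(\sigma)\le2K\ell$ by enlarging $C$. ∎

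### B. Proof of Theorem 2

**Parameters.** Let $\kappa>0$ be a small constant, chosen last, and let $D$ be large in terms of $\kappa$. Replacing $N$ by $\min\{N,\lfloor e^{\kappa D}\rfloor\}$ preserves $N\ge D^{1+\delta}$ and changes $\eta$ by at most a constant factor. We may therefore assume $\eta=\sqrt{(\ln N)/D}\le\sqrt\kappa$. Implied constants below do not depend on $\kappa$.

Put $\alpha=\delta/(2+2\delta)$ and fix $\beta>0$ with $4\beta^2/(qv)<\alpha/4$. Define
$$n=\lceil N^\alpha\rceil,\qquad M=\lceil D/q\rceil,\qquad H=\lceil1/\eta\rceil,\qquad m=\lfloor(\mu-\beta\eta)M\rfloor .$$
Let $X\sim\mathrm{Bin}(M,\mu)$ and $h=\mathbb P(X<m)$. We claim that
$$h\ge n^{-1/4},\qquad \max_{z\le m}\mathbb P(X=z)=O(\eta h),\qquad \mathbb E(m+H-X)^+=O(h/\eta). \tag{6}$$

Stirling's formula gives $\mathbb P(X=z)\ge(2M)^{-1/2}e^{-(\mu M-z)^2/(vM)}$ for $0<z<M$. Summing over the $\lfloor\sqrt M\rfloor$ integers below $m$ gives $h=\Omega(N^{-4\beta^2/(qv)})$. This proves the first estimate.

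For the other two, consider
$$\frac{\mathbb P(X=z-1)}{\mathbb P(X=z)}=\frac{zq}{(M-z+1)\mu}.$$
This ratio increases with $z$. Since $H=o(\eta M)$, it equals $1-\Theta(\eta)$ for $|z-m|\le H$. The point probabilities in that range are therefore within constant factors of each other, and $h=\Omega(H\,\mathbb P(X=m))$. Going down from $m+H$, they decay at least geometrically, with ratio $1-\Omega(\eta)$. Both remaining estimates follow.

**The two inputs.** There are three phases, of lengths
$$T_1=\lceil3nM/q\rceil,\qquad T_2=nM,\qquad T_3=\lceil2T_1/\mu\rceil .$$
Their sum $T$ is $O(nM)$, and is at most $N$ for large $D$.

In each slot of phase 1, one *background* task arrives, due in slot $T$. Phase 2 consists of $n$ *episodes* of $M$ slots. In each of the first $m$ slots of an episode, one *foreground* task arrives, due at the end of that episode.

The *light* input has no other tasks. In the *heavy* input, one further background task arrives per slot from the start of phase 3, until the total number of tasks is $\lceil\mu T+\Gamma\rceil$, where
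$$\Gamma=n\,\mathbb E(m+H-X)^++nh/\eta=O(nh/\eta).$$
Since $qT_1\ge3nM$, $\mu T_3\ge 2T_1$ and $\Gamma=o(nM)$, the number of further tasks lies between $0$ and $\mu T_3$. All deadlines are therefore in $[D,N]$.

**Trimming.** Consider the foreground tasks of one episode, or the background tasks during phase 3. To *trim* such a group means that, at a visit with $s$ slots left until its due slot, we offload until at most $s$ of its tasks remain. These are the excessive tasks of [1].

If trimming offloads anything, enough tasks remain to fill every later service slot. It therefore never reduces the number served. Under trimming, at most $2s$ tasks expire, where $s$ is the number of slots after the last visit, or the length of the episode or phase if there is no visit. This $s$ is independent of the service slots, and $\mathbb Es\le1/p_u$.

**The choice facing an online policy.** Put $y=\lceil(8K/p_u+8)/\mu\rceil$. Let $\mathcal E_i$ be the event that the first $M-y$ slots of episode $i$ contain at most $m-y$ service slots. By (6), for small $\kappa$,
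$$\mathbb P(\mathcal E_i)\ge\mathbb P(X\le m-y)\ge h/2 .$$
Let $\mathcal C_i$ be the event that the policy holds no foreground task at the end of slot $M-y$ of episode $i$. The inputs agree through phase 2, so these events have the same joint law under both.

*Case 1: $\sum_i\mathbb P(\mathcal E_i\cap\mathcal C_i)\ge nh/4$.* Use the light input. Let $X_i$ be the number of service slots in episode $i$, and put $\ell_1=\mathbb E(m-X)^+$.

At least $(m-X_i)^+$ foreground tasks go unserved in episode $i$. On $\mathcal E_i\cap\mathcal C_i$, this bound rises by the number of service slots among the last $y$ slots, which is independent of that event. The policy therefore pays at least
$$n\ell_1+\mu y\,nh/4\ \ge\ n\ell_1+(2K/p_u+2)\,nh .$$

Compare it with EDF that trims each foreground group. One task arrives in each of the first $m$ slots of an episode, so this policy serves $\min\{m,X_i\}$ foreground tasks. Foreground expirations occur only if $X_i<m$, and their mean is at most $2h/p_u$ per episode. All background tasks are served, except with probability $e^{-\Omega(T_3)}$. Hence
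$$\mathrm{OPT}\le n\ell_1+2Knh/p_u+o(1)=O(nh/\eta).$$
The online policy pays at least $nh$ more, which is a relative error of $\Omega(\eta)$.

*Case 2: otherwise.* Now $\sum_i\mathbb P(\mathcal E_i\setminus\mathcal C_i)\ge nh/4$. A foreground task held with $y$ slots left expires with probability at least $(q\bar p)^y$. Put $\varepsilon=(q\bar p)^y/4$. On the heavy input, the expected number of unserved tasks is at least $\Gamma$. The policy therefore pays at least
$$\Gamma+(K-1)\varepsilon nh .$$

Compare it with the EDF policy that offloads, at each visit, all foreground tasks in their last $H$ slots, and trims the background in phase 3. This policy leaves at most $(m+H-X_i)^+$ foreground tasks unserved in episode $i$. Its expected number of expirations is at most $n\bar p^H\ell_1+2/p_u$.

It can waste a service slot in only two ways. First, the background may run out in phase 2, which has probability $e^{-\Omega(nM)}$ because $qT_1\ge3nM$. Second, all tasks may be gone after the last arrival, with none trimmed. This requires
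$$S+\sum_i(m+H-X_i)^+\ge\mu T+\Gamma,$$
where $S$ is the total number of service slots. The left side has mean $\mu T+\Gamma-nh/\eta$, and changes by at most one when one service indicator changes. By McDiarmid's inequality, this event has probability at most
$$\exp\big(-2(nh/\eta)^2/T\big)=\exp\big(-\Omega(\sqrt n/\ln N)\big).$$

The expected number of wasted service slots is thus $o(1)$, and
$$\mathrm{OPT}\le\Gamma+(K-1)n\bar p^H\ell_1+O(1).$$
For small $\kappa$, (6) gives $\bar p^H\ell_1=O(\bar p^{1/\eta}h/\eta)\le\varepsilon h/4$. Also $nh\to\infty$. The online policy therefore pays at least $(K-1)\varepsilon nh/2$ more than $\mathrm{OPT}=O(nh/\eta)$. The relative error is again $\Omega(\eta)$.

**The threshold.** If $D/\ln N\to\infty$, Theorem 1 applies. Otherwise $\eta$ is bounded away from zero along a subsequence. On that subsequence $N\ge D^2$ eventually, and the lower bound applies. ∎

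### C. Proof of Theorem 3

We have $u(0)=K$ and $u(x+1)=\bar p\,u(x)+p_uq^{-x}$. Thus $u$ decreases as long as $u(x)>q^{-x}$, so $x^*$ exists. Since $u(x^*-1)>q^{1-x^*}$, the recursion gives $\rho\ge q^{1-x^*}$.

Let $\pi_j$ be the probability that task $j$ expires in the reference system. If $j\in Q^0_{b_j-y}$ and the next $y$ slots have no service, then $j$ expires there. Hence $\mathbb P(j\in Q^0_{b_j-y})\le q^{-y}\pi_j$.

Put $x=\min\{d_j,x^*\}$. The policy offloads $j$ in slot $b_j-y$ only if the first visit in its last $x$ slots occurs then and, by Lemma 1(a), $j\in Q^0_{b_j-y}$. It lets $j$ expire only if those slots contain no visit and $j$ expires in the reference system. By independence, the expected cost of $j$ is at most $u(x)\pi_j$.

If $d_j\ge x^*$, this equals $\rho\pi_j$. If $d=d_j<x^*$, then $u(d)\le q^{1-d}+(K-1)\bar p^{\,d}$ and $q^{-d}\le\rho$. In both cases, the expected cost of $j$ is at most
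$$\rho\big[\pi_j+(K-1)(q\bar p)^{d_j}\big].$$
By Lemma 1(b), the clairvoyant controller leaves at least $\sum_j\pi_j$ tasks unserved on average. It also pays an additional $K-1$ for each task that sees neither a service slot nor a visit. Summing over $j$ proves the upper bound.

For a single task with deadline $d$, the optimal cost $f(d)$ satisfies
$$f(0)=K,\qquad f(d)=q\big[p_u\min\{1,f(d-1)\}+\bar p f(d-1)\big].$$
Induction gives $f(d)=q^du(d)$ for $d\le x^*$, and $f(d)=q^d\rho$ for $d\ge x^*$. The clairvoyant cost is $q^d(1+(K-1)\bar p^{\,d})$. The ratio tends to $\rho$ as $d\to\infty$. ∎

## VIII. Appendix B: Proofs of Lemmas

### A. Proof of Lemma 1

(a) Arrivals, expirations and offloading by the first policy preserve containment. So does service: if the first task of the larger queue belongs to the smaller queue, it is first there as well.

(b) Each task can be matched to an interval of service slots. The rule that gives each slot, in order, to the available task due earliest produces a maximum matching [14]. Every unserved task costs at least one.

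(c) At any decision point, let $V(Q)$ be the optimal expected remaining cost with queue $Q$. For $i\in Q$ and $j\notin Q$ with $b_j\ge b_i$,
$$V(Q-i)\le V(Q),\qquad V(Q-i+j)\le V(Q). \tag{7}$$
For the first inequality, simulate an optimal policy for $Q$. For the second, treat $j$ as that policy treats $i$. If it lets $i$ expire, offload $j$ at the next visit, or let $j$ expire if no visit comes in time. This costs no more.

By (7), serving the first task is always an optimal action. Likewise, any offloaded set can be replaced by an initial segment of the same size. Backward induction completes the proof. ∎

### B. Proof of Lemma 2

(a) The inequalities (7) also hold for the relaxed cost, with $V$ depending on the past visits. The only new case is that $i$ expires in a dark slot. Then either $j$ is offloaded at the next visit, or slot $b_j$ is also dark, so $j$ costs one as well. Hence EDF service is optimal.

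Suppose $j\in Q$ is not urgent at an offloading step. We can set it aside and offload it at the first visit in its last $H$ slots. If there is no such visit, it expires in a dark slot. Thus $V(Q)\le V(Q-j)+1$. Removing all nonurgent tasks from an optimal offloaded set therefore leaves it optimal.

(b) By Lemma 1(a), each expiration of the policy is also an expiration of the reference system. A slot is dark with probability at most $\bar p^H$, independently of that system. ∎

### C. Proof of Lemma 3

We first show that, for $X\sim\mathrm{Bin}(L,\mu)$ and every integer $y$,
$$\mathbb P(X\le y+H)\le e^{-\Lambda}+\frac4r\,\mathbb E(y-X)^+ . \tag{8}$$
Put $w=2\sqrt{vL\Lambda}$. Then $2\le r\le w$ and $r\le vL/(6w)$, so $w\le vL/12$. Bernstein's inequality gives
$$\mathbb P(X<\mu L-w)\le\exp\Big(-\frac{w^2}{2vL+2w/3}\Big)\le e^{-\Lambda}.$$
For integers $z$ with $\mu L-2w\le z\le L$,
$$\frac{\mathbb P(X=z-1)}{\mathbb P(X=z)}=\frac{zq}{(L-z+1)\mu}\ge\frac{1-2w/(\mu L)}{1+3w/(qL)}\ge1-\frac{3w}{vL}\ge1-\frac1{2r}.$$
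Applying this $r$ times shows that $\mathbb P(X=z)\le2\,\mathbb P(X=z-r)$ whenever $z\ge\mu L-w$. Since $H\le r/2$,
$$\mathbb P(X\le y+H)\le e^{-\Lambda}+2\,\mathbb P(y-X\ge r/2).$$
Markov's inequality gives (8).

Now condition on $\mathcal F$. For a slot $b$ of block $m$, let $n(b)$ count the tasks due by $b$ that the reference system holds just after the arrivals in the first slot of block $m-1$. By (1), no further task due by $b$ will arrive. Let $X$ count the service slots of block $m-1$, and let $s(b)$ count those of block $m$ up to slot $b$. Put
$$Y=\max_{b\text{ in block }m}\{n(b)-s(b)\}.$$
Given $\mathcal F$, the variables $X$ and $Y$ are independent.

At most $X+s(b)$ of the $n(b)$ tasks can be served. Hence $\lambda_{m-1}+\lambda_m\ge(Y-X)^+$.

On $\mathcal Z_m$, a task due in some slot $b$ of block $m$ belongs to $Q^0_t$ for some $t>b-H$. Every service slot from the start of block $m-1$ through $t$ was then spent on a task due by $b$. So $n(b)>X+s(b)-H$, which gives $X\le Y+H$. Applying (8) conditionally on $Y$ completes the proof. ∎

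### D. Proof of Lemma 4

Let $W=\lceil4N^2/v\rceil$, and suppose the $W+N$ slots starting at $s$ are steady. Every task of $Q^0_{s+W}$ is due within this stretch and none expires, so $1\le|Q^0_{s+W}|\le N$. Also,
$$|Q^0_{s+W}|=|Q^0_s|+a-X,$$
where $a$ is the fixed number of arrivals in slots $s+1,\dots,s+W$, and $X\sim\mathrm{Bin}(W,\mu)$ counts their service slots.

Given the history through slot $s$, this confines $X$ to $N$ values. Each value of $X$ has probability at most $(vW)^{-1/2}$, by the standard bound on binomial point probabilities. The stretch is therefore steady with probability at most $1/2$.

Repeating the argument on successive stretches bounds the expected run length by $2(W+N)\le10N^2/v$. ∎

### E. Proof of Lemma 5

In block $k$, RH pays only for tasks of $A_k$, and at most what the plan would pay if run to its end. The plan is no worse in expectation than never offloading. By Lemma 1(a), the latter costs at most $K(\lambda_k+\lambda_{k+1})$. Summing over $k$ gives $\mathrm{RH}(\sigma)\le2K\ell$.

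Consider the first slot in which the reference queue contains an urgent task due in block $m$. With probability $q^H$, the next $H$ slots have no service, and that task expires. Thus $\mathbb P(\mathcal Z_m)\le q^{-H}\,\mathbb E\lambda_m$.

If $\mathcal T_k$ occurs, then RH offloads in block $k$ or $\mathcal Z_k\cup\mathcal Z_{k+1}$ occurs. Hence
$$\sum_k\mathbb P(\mathcal T_k)\le2K\ell+2q^{-H}\ell\le4Kq^{-H}\ell .\qquad∎$$

## IX. Appendix C: Proofs of Propositions

### A. Proof of Proposition 1

Recursion (2) has $2L$ stages and at most $|A_k|+1$ states per stage. The minimum in $g_t(n)$ equals $n+\min_{i\le n}\{w_t(i)-i\}$. One pass over $n$ therefore finds all minima and minimizers of a stage. With at most one arrival per slot, the queue holds at most $N$ tasks. ∎

### B. Proof of Proposition 2

Call the tasks of $A=A_k$ *near*, and all tasks due after block $k+1$ *far*. By (1), no near task arrives later. Since $H\le L$, no far task is urgent during block $k$.

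Let $\pi^*$ be an optimal policy for the relaxed cost, as in Lemma 2(a), started from the state of RH at the beginning of block $k$. Its queue stays inside the reference queue. Write $\tilde c(\cdot)$ for the relaxed cost from block $k$ onward, so that $\mathbb EV_k=\mathbb E\tilde c(\pi^*)$.

We construct a policy $\pi$ that knows $\sigma$ and agrees with RH throughout block $k$. Any such policy satisfies
$$\mathbb E[c_k+V_{k+1}-V_k]\le\mathbb E[\tilde c(\pi)-\tilde c(\pi^*)]. \tag{9}$$

**Construction.** On $\mathcal T_k$, let $\tau$ be the first slot of block $k$ in which RH offloads or $Q^0_t$ contains an urgent task. Before $\tau$, neither RH nor $\pi^*$ offloads, so they coincide. If $\mathcal T_k$ fails, they coincide throughout the block, and $\pi$ follows $\pi^*$ forever.

On $\mathcal T_k$, let $\theta$ be the first slot $t\ge\tau$ in which either

- $Q^0_t=\emptyset$, or
- there is a visit and $Q^0_t$ contains an urgent far task.

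Until the offloading step of slot $\theta$, policy $\pi$ serves by EDF, follows the plan on $A$, and offloads no far task. It continues the same plan into block $k+1$ if necessary. Let $O$ denote the current set of far tasks held by $\pi$ but not by $\pi^*$.

In slot $\theta$, policy $\pi$ offloads its remaining near tasks and all of $O$. If $Q^0_\theta=\emptyset$, there is nothing to offload. Its queue is now contained in that of $\pi^*$. From then on, including slot $\theta$, it serves or offloads each of its tasks exactly when $\pi^*$ does.

This policy agrees with RH in block $k$. Indeed, if $\theta$ lies in that block, then all queues are empty at $\theta$. For the rest of the block only nonurgent far tasks are present, and neither RH nor $\pi^*$ offloads.

**Step 1: at most $H$ service slots are lost to the far tasks.** Let $\pi^0$ be the EDF policy that starts from the same queue and never offloads. Let $n^0$ and $n^*$ be the numbers of near tasks served by $\pi^0$ and $\pi^*$. We claim that
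$$n^0-n^*\le H, \tag{10}$$
with $n^0=n^*$ if $\pi^*$ offloads no near task.

The second assertion is immediate. Otherwise, let $s$ be the last slot in which $\pi^*$ offloads a near task. That task is due before $s+H$, and both policies have held it since the start of the block. Through slot $s$, both therefore use every service slot on near tasks due before $s+H$.

After slot $s$, policy $\pi^0$ can serve fewer than $H$ more tasks due before $s+H$. Both policies still hold all near tasks due at or after $s+H$. Policy $\pi^*$ offloads none of these, and by Lemma 1(a) it serves every one that $\pi^0$ serves. This proves (10).

Each of these policies spends an initial run of the service slots on near tasks. By Lemma 1(a), the run of $\pi$ is no longer than that of $\pi^0$. Hence there are at most $n^0-n^*$ slots in which $\pi$ serves a near task while $\pi^*$ serves a far task.

**Step 2: the far tasks cost at most $H$ more.** Before $\theta$, neither policy offloads a far task. For $\pi^*$, this follows from the definition of $\theta$, since it offloads only urgent tasks.

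A task $j$ therefore enters $O$ only when $\pi^*$ serves $j$ while $\pi$ holds $j$ and serves an earlier task $i$. If $i$ is far, then $i\in O$, because $\pi^*$ would otherwise have served it first. In that case $i$ leaves $O$ as $j$ enters. So $|O|$ increases only in the slots counted in Step 1.

It follows that at most $n^0-n^*$ tasks leave $O$ by expiring before $\theta$ or by being offloaded at $\theta$. Each has relaxed cost one. To see this for an expiration in slot $t<\theta$, note that the task was urgent and present in the reference queue in slots $t-H+1,\dots,t$. These slots all come after $\tau$. By the definition of $\theta$, none of them had a visit, so $t$ is dark.

Every other far task costs no more under $\pi$ than under $\pi^*$.

**Step 3: the near tasks cost at most $H$ more than under the plan.** Let $c^{P}$ be the true cost of running the plan to its end. If $\pi$ holds near tasks at $\theta$, they precede an urgent far task and are therefore due before $\theta+H$. The plan would serve fewer than $H$ of them and pay at least one for each of the others. Thus $\pi$ pays at most $c^P+H$ on $A$.

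**Step 4: both extra costs vanish outside $\mathcal B_k$.** Assume $\mathcal T_k$ occurs.

If neither $\mathcal Z_k$ nor $\mathcal Z_{k+1}$ occurs, no queued near task is ever urgent at an offloading step. Then $n^0=n^*$, and $\pi$ holds no near task at $\theta$. Both extra costs are zero.

If no urgent far task appears in $Q^0_t$ for $\tau\le t\le\theta$, then all queues are empty at $\theta$ and no far task has expired. Again both extra costs are zero.

In the remaining case, let such a task appear in slot $t$ and be due in block $m\ge k+2$. Then $\mathcal Z_m$ occurs, $t>(m-1)L$, and the reference queue is nonempty from $\tau$ to $t$. All three conditions of $\mathcal B_k$ hold.

Let $c^*_A$ and $\tilde c^*_A$ be the true and relaxed costs of $\pi^*$ on $A$. We have shown that
$$\tilde c(\pi)-\tilde c(\pi^*)\le(c^P-\tilde c^*_A)\,\mathbf 1_{\mathcal T_k}+2H\,\mathbf 1_{\mathcal B_k}. \tag{11}$$

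**Step 5: optimality of the plan.** Condition on the history before block $k$. Consider the policy for the tasks $A$ alone that follows the plan and, if $\mathcal T_k$ occurs, switches at $\tau$ to treating $A$ as $\pi^*$ does. The switch is possible because the two coincide before $\tau$. The policy is causal, since $\pi^*$ and the reference system can be simulated from the observed indicators.

The plan is optimal among all causal policies for $A$. Therefore
$$\mathbb E[c^P\mathbf 1_{\mathcal T_k}]\le\mathbb E[c^*_A\mathbf 1_{\mathcal T_k}].$$
Since $c^*_A\ge\tilde c^*_A$, Lemma 2(b) gives
$$\mathbb E[(c^P-\tilde c^*_A)\mathbf 1_{\mathcal T_k}]\le\mathbb E[c^*_A-\tilde c^*_A]\le(K-1)\bar p^H\,\mathbb E[\lambda_k+\lambda_{k+1}].$$
Together with (9) and (11), this proves the proposition. ∎
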